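# Sensor order versus transmission rate in event-triggered observer design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the transmission rate of an event-triggered observer depends on the order $m$ of the filter that runs in the sensor. Sensors are deterministic, read the plant input and output, and may use a clock and registers that change only at transmissions. An accuracy $\varepsilon$ must hold for every measured signal, and the rate is evaluated on the worst plant trajectory with bounded state and input. For a linear plant, let $\kappa$ be the least $k$ such that no system of order $m$ matches the first $k$ Markov parameters. Without disturbances and for small $\varepsilon$, the optimal rate for reconstructing the output is of order $\varepsilon^{-1/\kappa}$. For reproducing a Luenberger observer with a full column rank gain, it is of order $\varepsilon^{-1/(\kappa+1)}$ when $m$ is at least the number of outputs. The rate can vanish at every accuracy if and only if $m$ reaches the McMillan degree. We also give matching bounds under disturbances, and prove the output reconstruction law for control-affine nonlinear plants under invariance, constant-rank and triangularity assumptions.

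## I. Introduction

When a plant and its observer communicate over a digital network, the sensor has to decide which measurements are worth sending. A sensor that can predict the output needs to report only the failures of its prediction. Prediction requires computation, however, and this is often as scarce at the sensor as bandwidth.

The literature concentrates on two extremes. Model-based schemes place a copy of the observer, or of the plant, in the event generator [3]–[5]. Send-on-delta schemes compare the output with a held or extrapolated value [6], [7]. Petri, Postoyan, Astolfi, Nešić and Heemels [1] proposed an intermediate architecture in which the sensor runs one scalar filter, and later extended it to nonlinear plants with several nodes [2]. They proved practical stability and observed in simulations that the filter saves transmissions. This raises three questions. How much can a scalar filter save? What does each further state bring? How many states are needed to do as well as a copy? Existing impossibility results concern bit rates [8] or comparisons with periodic sampling [9]. To our knowledge, none takes the order of the sensor into account.

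In this paper, we answer these questions up to constant factors, for worst-case rates and small accuracy $\varepsilon$. We consider deterministic sensors that read the input and output and evolve continuously between transmissions. The optimal rate is a power of $\varepsilon$, and its exponent is an invariant of partial realization theory [10]. For a generic undisturbed single-input single-output plant of order $n_x$, reproducing a Luenberger observer within $\varepsilon$ requires a rate of order
$$
\varepsilon^{-1}\ \text{ if } m=0,\qquad \varepsilon^{-1/(2m+2)}\ \text{ if } 1\le m<n_x,\qquad 0\ \text{ if } m\ge n_x .
$$
One scalar filter thus lowers the rate from $\varepsilon^{-1}$ to $\varepsilon^{-1/4}$, however large the plant is. The upper bounds come from an explicit rule that, unlike the one in [1], uses the input, a timer and a few more hold registers. The lower bounds allow nonlinear time-varying filters, unlimited registers, and estimators that exploit the absence of messages. For a class of nonlinear plants, we obtain the exponent for output reconstruction from Lie brackets and Lie derivatives.

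Several ingredients are classical. The Borsuk–Ulam theorem is used against continuous encoders as in [11], and we combine it with the cut-and-paste argument of automata theory [12]. The short-time scalings come from [13] and [14]. The rule borrows polynomial prediction from [7], the use of an integrated error from [15], and its scaling from high-gain observers [16].

Section II collects preliminaries and Section III states the problem. The triggering rule is built in Section IV. Section V contains the main result, and Section VI its nonlinear counterpart. Section VII revisits the battery of [1], and Section VIII concludes.

## II. Preliminaries

The Euclidean norm is $|\cdot|$, and $\mathbb S^m$ is the unit sphere of $\mathbb R^{m+1}$. Signals are right-continuous, have left limits, and have finitely many discontinuities on bounded intervals. The letter $c$ denotes positive constants that may change from line to line. These constants, and those implicit in $O(\cdot)$, depend only on the plant, the observer gain and $m$. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$.

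The Markov parameters of $(A,B,C)$ are $H_k:=CA^{k-1}B$, $k\geq1$. The McMillan degree $n^*$ is the dimension of a minimal realization. We define
$$
\kappa(m):=\min\{k:\ \text{no triple of dimension } m \text{ has Markov parameters beginning with } H_1,\dots,H_k\}. \tag{1}
$$
By the Cayley–Hamilton theorem, $\kappa(m)<\infty$ exactly when $m<n^*$. The number $\kappa(0)$ is the index of the first nonzero $H_k$. In the scalar case, $\kappa(m)=2m+1$ whenever the Hankel matrices $(H_{i+j-1})$ of sizes $m$ and $m+1$ are nonsingular. Indeed, the first condition gives a realization of $H_1,\dots,H_{2m}$ of order $m$, and the second excludes one of $H_1,\dots,H_{2m+1}$.

We use two standard facts. The first is the Borsuk–Ulam theorem: every continuous map $\mathbb S^m\to\mathbb R^m$ takes the same value at two antipodal points.

The second concerns two chains of subspaces $\{0\}=\mathcal R_0\subseteq\mathcal R_1\subseteq\cdots$ and $\mathbb R^{n_x}=\mathcal U_0\supseteq\mathcal U_1\supseteq\cdots$. The space $\bigcup_j\mathcal R_j$ has an *adapted basis* $(X_l)$, with integer weights $a_l\ge1$ and $0\le b_l\le\infty$, such that
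$$
\mathcal R_j\cap\mathcal U_i=\operatorname{span}\{X_l:\ a_l\le j,\ b_l\ge i\}. \tag{2}
$$
It is obtained by choosing complements of $(\mathcal R_{a-1}\cap\mathcal U_b)+(\mathcal R_a\cap\mathcal U_{b+1})$ in $\mathcal R_a\cap\mathcal U_b$, and of $\mathcal R_{a-1}\cap\bigcap_i\mathcal U_i$ in $\mathcal R_a\cap\bigcap_i\mathcal U_i$. If all $\mathcal R_j\cap\mathcal U_i$ are smooth distributions of constant rank, this construction gives a smooth local frame.

## III. Problem statement

Consider the plant
$$
\dot x=Ax+Bu+Ew,\qquad y=Cx+v, \tag{3}
$$
with state $x\in\mathbb R^{n_x}$, output $y\in\mathbb R^{n_y}$, input $u$, disturbance $w$ and noise $v$. Let $r$ be the least integer such that $CA^{r-1}E\ne0$. If there is none, all terms involving $r$ below are omitted. The observer to be emulated is
$$
\dot z=Fz+Bu+Ly,\qquad z(0)=0,\qquad F:=A-LC. \tag{4}
$$

**Assumption 1.** The matrix $F$ is Hurwitz, $L$ has full column rank, and $u$ is available on both sides of the network. □

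A *signal pair* is any $(u,y)$ with $|u(t)|\le1$ for all $t$. A *sensor of order $m$* has a filter state $\eta\in\mathbb R^m$ and a register $\alpha$ with values in an arbitrary set. It transmits at $t=0$, is initialized from $(u(0),y(0))$, and then obeys
$$
\begin{aligned}
\dot\eta&=\varphi(\alpha,t,\eta,u,y),\quad \alpha\text{ constant}, &&(\alpha,t,\eta,u,y)\notin\mathcal D,\\
(\eta,\alpha)^+&=\psi(\alpha,t,\eta,u,y), &&(\alpha,t,\eta,u,y)\in\mathcal D .
\end{aligned}\tag{5}
$$
As in [1], every jump is a transmission. The message is $(\alpha,t,\eta,u,y)$. For each $\alpha$, the map $\varphi$ is continuous, and Lipschitz in $\eta$ on compact sets. No regularity is imposed on $\psi$ or $\mathcal D$.

Each jump occurs at the first time after the previous one at which $\mathcal D$ is reached. For every signal pair, we require that this time be attained unless the solution flows forever, and that jumps do not accumulate.

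An *estimator* is any map whose value at time $t$ depends only on $u|_{[0,t]}$ and on the messages sent in $[0,t]$. A *scheme* consists of a sensor and an estimator.

**Definition 1.** A scheme is *$\varepsilon$-output accurate* if it produces $\bar y$ with $|y(t)-\bar y(t)|\le\varepsilon$ for all $t$ and all signal pairs. It is *$\varepsilon$-state accurate* if it produces $\hat x$ with $|z(t)-\hat x(t)|\le\varepsilon$ for all $t$ and all signal pairs. □

State accuracy gives $|x-\hat x|\le|x-z|+\varepsilon$. The estimation error is then globally practically stable, with the convergence rate and disturbance gains of (4). Output accuracy $\varepsilon$ yields state accuracy $O(\varepsilon)$ when $\bar y$ replaces $y$ in (4). Accuracy is required for every $y$ because the sensor must report departures from the model. The rate, on the other hand, is measured in normal operation.

Given $\delta,\mu\in[0,1]$, a trajectory of (3) is *admissible* if $|x|\le1$, $|u|\le1$, $|w|\le\delta$ and $|v|\le\mu$ at all times. The first two bounds normalize the boundedness condition of [1]. The *rate* of a scheme is the supremum over admissible trajectories of
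$$
\limsup_{t\to\infty}\ \frac{\text{number of transmissions in }[0,t]}{t}.
$$
Our objective is to find the infima $R_y(m,\varepsilon)$ and $R_x(m,\varepsilon)$ of the rate over the $\varepsilon$-output accurate and the $\varepsilon$-state accurate schemes of order $m$, respectively.

**Remark 1.** The order counts the states driven by the signals between transmissions. Send-on-delta has order zero, even with polynomial extrapolation, and the rule of [1] has order one. Leaving the clock and registers free strengthens the lower bounds. The rule of Section IV-B uses one timer and $(\kappa(m)+1)n_y$ real registers. □

## IV. Triggering rule and hybrid model

### A. A zero-order hold limits the benefit of the filter

Suppose that $\bar y$ is constant between transmissions, as in [1], and that $n^*\ge1$. A small sinusoidal input gives an admissible trajectory with a nonconstant periodic output. If $|y-\bar y|\le\varepsilon$, this output moves by at most $2\varepsilon$ between transmissions. The rate is therefore at least $c/\varepsilon$, whatever the filter. We use the filter to predict the output instead.

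### B. Triggering rule based on a partial realization

Let $m<n^*$ and $\kappa:=\kappa(m)$. By (1), there is a triple $(\hat A,\hat B,\hat C)$ of dimension $m$ that matches $H_1,\dots,H_{\kappa-1}$. It will predict the forced response over a period $T\in(0,1]$.

The free response is predicted by a polynomial with coefficients $q=(q_0,\dots,q_{\kappa-1})\in(\mathbb R^{n_y})^\kappa$. Let $\Pi q:=q_0$ and $Jq:=(q_1,\dots,q_{\kappa-1},0)$, so that $\Pi e^{J\tau}q=\sum_jq_j\tau^j/j!$. Define
$$
\Gamma:=\operatorname{col}\big(T^j\hat C\hat A^j\big)_{j=0}^{\kappa-1},\qquad
\Lambda:=\operatorname{col}\big(\ell^{(j)}(0)I\big)_{j=0}^{\kappa-1},\qquad
\ell(\tau):=\prod_{i=1}^{\kappa-1}\Big(1+\frac\tau i\Big).
$$
The matrix $e^J$ shifts the argument of the polynomial by one. The matrix $I-\Lambda\Pi$ sets its value at $0$ to zero and preserves its values at $-1,\dots,1-\kappa$. After $\kappa$ such pairs of steps, the polynomial has $\kappa$ zeros. Hence
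$$
\big((I-\Lambda\Pi)e^J\big)^\kappa=0. \tag{6}
$$

The sensor stores $q$ and an offset $\nu\in\mathbb R^{n_y}$, and has a timer $s$. Its prediction and residual are
$$
p:=e^{Js/T}q+\Gamma\eta,\qquad e:=y-\Pi p-\nu .
$$
Given a threshold $\rho>0$ and $G\in\mathbb R^{m\times n_y}$, the hybrid model is
$$
\begin{aligned}
&\dot\eta=\hat A\eta+\hat Bu+Ge,\quad \dot s=1, &&|e|<\rho,\ s<T,\\
&\nu^+=y-\Pi p, &&|e|\ge\rho,\ s<T,\\
&q^+=p+\Lambda(y-\Pi p),\quad \nu^+=y-\Pi q^+,\quad \eta^+=0,\quad s^+=0, &&s=T.
\end{aligned}\tag{7}
$$
Variables not displayed are unchanged. Initially $\eta=0$, $q=0$, $s=0$ and $\nu=y(0)$. Every jump resets $e$ to zero.

The estimator obtains $q$ and $\nu$ from the messages and runs
$$
\dot{\hat\eta}=\hat A\hat\eta+\hat Bu,\qquad
\bar y=\Pi e^{Js/T}q+\hat C\hat\eta+\nu,\qquad
\dot{\hat x}=F\hat x+Bu+L\bar y \tag{8}
$$
from zero initial conditions. When $s=T$, it uses the received value of $\eta$ to set
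$$
\hat x^+=\hat x+LG^\top(\eta-\hat\eta),\qquad \hat\eta^+=0. \tag{9}
$$
We take $G=0$ for output accuracy. For state accuracy we take $G^\top G=I$, which requires $m\ge n_y$. The same $m$ states then both predict the output and accumulate the residual. The estimator can separate the two contributions because it knows $u$.

## V. Main result

### A. Optimal transmission rates

**Theorem 1.** Suppose that Assumption 1 holds, let $m<n^*$ and let $\kappa=\kappa(m)$. There exist $\varepsilon_0,c_0>0$ such that the following hold uniformly in $\varepsilon\in(0,\varepsilon_0]$ and $\delta,\mu\in[0,1]$.

(i) If $\mu\le c_0\varepsilon$, then
$$
R_y(m,\varepsilon)\asymp\varepsilon^{-1/\kappa}+(\delta/\varepsilon)^{1/r}.
$$

(ii) If $m\ge n_y$, then
$$
R_x(m,\varepsilon)\asymp\varepsilon^{-1/(\kappa+1)}+(\delta/\varepsilon)^{1/(r+1)}+\mu/\varepsilon .
$$
The lower bound also holds when $m<n_y$.

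(iii) If $m=0$ and $\delta=\mu=0$, then $R_x(0,\varepsilon)\asymp\varepsilon^{-1/\kappa}$.

If instead $m\ge n^*$ and $\delta=\mu=0$, then for every $\varepsilon>0$ either accuracy can be achieved with finitely many transmissions on each admissible trajectory. □

The theorem is proved in Section V-D. It immediately gives a dimension bound in the spirit of the internal model principle [17].

**Corollary 1.** Under Assumption 1 and with $\delta=\mu=0$, sensors of order $m$ achieve zero rate at every accuracy if and only if $m\ge n^*$. For a minimal plant, this is the order $n_x$ of a copy of (4). □

### B. Accuracy and inter-event times of the proposed rule

**Theorem 2.** Under Assumption 1, there is $c_1\ge1$, independent of $T\in(0,1]$, $\rho$, $\delta$ and $\mu$, such that (7)–(9) has the following properties.

(i) For every signal pair, transmissions do not accumulate. If $G=0$, then $|y-\bar y|\le\rho$. If $G^\top G=I$, then $|z-\hat x|\le c_1T\rho$.

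(ii) Suppose that
$$
c_1\omega<\rho,\qquad \omega:=T^\kappa+\delta T^r+\mu+T\rho . \tag{10}
$$
If a signal pair follows an admissible trajectory from time $k_0T$ on, for an integer $k_0\geq0$, then all inter-event times after $(k_0+\kappa)T$ equal $T$. □

**Proof:** (i) The residual is right-continuous and vanishes after each jump, so the next jump time is attained and is strictly later. Since $|e|<\rho$ during flows, $p$ is Lipschitz within each period, and $y-\Pi p$ has left limits. Each threshold jump requires $y-\Pi p$ to have moved by at least $\rho$ since the previous jump. Thus jumps do not accumulate.

Let $\Delta:=\eta-\hat\eta$. It vanishes at the start of each period and satisfies $\dot\Delta=\hat A\Delta+Ge$. Therefore
$$
\Delta=O(T\rho),\qquad y-\bar y=e+\hat C\Delta . \tag{11}
$$
If $G=0$, then $\Delta=0$ and $|y-\bar y|\le\rho$. If $G^\top G=I$, let $\chi:=z-\hat x-LG^\top\Delta$. By (9), $\chi$ does not jump. During flows the terms in $Le$ cancel, leaving
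$$
\dot\chi=F\chi+\big(FLG^\top+L\hat C-LG^\top\hat A\big)\Delta .
$$
As $F$ is Hurwitz and $\chi(0)=0$, we obtain $\chi=O(T\rho)$, and hence $z-\hat x=O(T\rho)$.

(ii) Let $Q(x):=\operatorname{col}(T^jCA^jx)_{j=0}^{\kappa-1}$. For $0\le j<\kappa$ and $\sigma\in[0,1]$, the matching of the Markov parameters and the definition of $r$ give
$$
CA^je^{A\sigma}B-\hat C\hat A^je^{\hat A\sigma}\hat B=O(\sigma^{\kappa-1-j}),\qquad
CA^je^{A\sigma}E=O(\sigma^{\max\{r-1-j,0\}}).
$$
Apply the variation of constants formula to $CA^jx$, and expand its free response to degree $\kappa-1-j$. For $k\ge k_0$ and $s\in[0,T]$, this yields
$$
Q(x(kT+s))=e^{Js/T}Q(x(kT))+\Gamma\hat\eta+O(T^\kappa+\delta T^r).
$$
Let $d_k:=Q(x(kT))-q$, with $q$ taken after the jump at $kT$. By (11),
$$
Q(x(kT+s))-p=e^{Js/T}d_k+O(\omega). \tag{12}
$$
Since $y=\Pi Q(x)+v$, the update of $q$ gives $d_{k+1}=(I-\Lambda\Pi)e^Jd_k+O(\omega)$. By (6), $d_k=O(\omega)$ for all $k\ge k_0+\kappa$, whatever $d_{k_0}$ is.

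In these periods, (12) gives $y-\Pi p=O(\omega)$. The offset $\nu$ is a value of $y-\Pi p$ from the same period, so $|e|\le c_1\omega<\rho$ for a suitable $c_1$. Only the timer causes jumps. ■

### C. Limits that apply to every sensor

We first show that, in time $T$, the input can excite $m+1$ independent directions that are all visible in the subsequent output at scale $T^\kappa$.

**Lemma 1.** Suppose that Assumption 1 holds, let $m<n^*$ and let $\kappa=\kappa(m)$. For every $T\in(0,1]$ there are inputs $u_\theta$, linear in $\theta\in\mathbb R^{m+1}$, bounded by $|\theta|$ and zero outside $[0,T)$, whose undisturbed responses $y_\theta$ from $x(0)=0$ satisfy
$$
\sup_{0\le s<T}|y_\theta(T+s)|\ge cT^\kappa|\theta|, \tag{13}
$$
$$
\sup_{0\le s<T}\Big|\int_0^se^{F(s-\sigma)}Ly_\theta(T+\sigma)\,d\sigma\Big|\ge cT^{\kappa+1}|\theta| . \tag{14}
$$
□

**Proof:** With $F$ and $L$ fixed, the statement involves only the impulse response, so we may take $(A,B,C)$ minimal. Work in a basis adapted to
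$$
\mathcal R_j=\operatorname{im}[B,\dots,A^{j-1}B],\qquad \mathcal U_i=\bigcap_{j<i}\ker CA^j .
$$
Since $A\mathcal R_j\subseteq\mathcal R_{j+1}$ and $A\mathcal U_{i+1}\subseteq\mathcal U_i$,
$$
A_{il}\ne0\quad\Longrightarrow\quad a_i\le a_l+1,\quad b_l\le b_i+1. \tag{15}
$$
Moreover, row $l$ of $B$ vanishes unless $a_l=1$, and column $l$ of $C$ vanishes unless $b_l=0$.

Expand $H_k$ as the sum of the products $C_{\cdot l_k}A_{l_kl_{k-1}}\cdots A_{l_2l_1}B_{l_1\cdot}$. In a nonzero product, (15) gives $a_{l_i}\le i$ and $b_{l_i}\le k-i$. Deleting all coordinates with $a_l+b_l>\kappa$ therefore preserves $H_1,\dots,H_\kappa$. By (1), at least $m+1$ coordinates remain. We identify $\mathbb R^{m+1}$ with the span of $m+1$ of them.

Let $S_a:=\operatorname{diag}(T^{a_l})$ and $S_b:=\operatorname{diag}(T^{b_l})$. Then $TS_a^{-1}B=B$ and $CS_b^{-1}=C$. By (15), the matrices
$$
A_a(T):=TS_a^{-1}AS_a,\qquad A_b(T):=TS_bAS_b^{-1}
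$$
are polynomial in $T$.

For $T>0$, the pair $(A_a(T),B)$ is controllable and $(C,A_b(T))$ is observable. We check that this persists at $T=0$. The matrix $A_a(0)^{j-1}B$ retains exactly the rows of $A^{j-1}B$ with $a_l=j$. These rows are independent because $\mathcal R_j=\mathcal R_{j-1}+\operatorname{im}A^{j-1}B$. Likewise, $CA_b(0)^i$ retains exactly the columns of $CA^i$ with $b_l=i$. These columns are independent because $\mathcal U_{i+1}=\mathcal U_i\cap\ker CA^i$.

The controllability Gramian of $(A_a(T),B)$ on $[0,1]$ is thus uniformly positive definite for $T\in[0,1]$. For a small $c_2>0$, the minimum-energy input that steers this pair from $0$ to $c_2\theta$ is bounded by $|\theta|$. Let $u_\theta$ be this input, rescaled in time to $[0,T)$. Then $x(T)=c_2S_a\theta$, and
$$
y_\theta(T+T\tau)=Ce^{A_b(T)\tau}\xi,\qquad \xi:=c_2S_bS_a\theta,\qquad |\xi|\ge c_2T^\kappa|\theta| .
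$$
Consider the two linear maps that send $\xi$ to the following continuous functions of $\tau\in[0,1]$:
$$
Ce^{A_b(T)\tau}\xi,\qquad \int_0^\tau e^{TF(\tau-\sigma)}LCe^{A_b(T)\sigma}\xi\,d\sigma .
$$
Both are injective, by observability and the rank of $L$, and both are continuous in $T\in[0,1]$. By compactness they are uniformly bounded below. The integral in (14) is $T$ times the second function, so (13) and (14) follow. ■

A silent sensor of order $m$ cannot keep track of all these directions. The next lemma makes this precise and does not involve the plant dynamics.

**Lemma 2.** Consider a scheme of order $m$, times $0<t_0<t_1<t_2$, and signal pairs $(u^\theta,y^\theta)$, $\theta\in\mathbb S^m$. Suppose that:

- the pairs coincide on $[0,t_0)$;
- on $[t_0,t_1]$, they are uniformly bounded and depend continuously on $\theta$ in $L^1$;
- $u^\theta=0$ on $[t_1,t_2)$;
- no pair causes a transmission in $[t_0,t_2)$.

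Then there is $\theta$ such that $\tilde y:=y^\theta-y^{-\theta}$ has the following property for all $t\in[t_1,t_2)$. If the scheme is $\varepsilon$-output accurate, $|\tilde y(t)|\le2\varepsilon$. If it is $\varepsilon$-state accurate, $\big|\int_{t_1}^te^{F(t-\sigma)}L\tilde y(\sigma)\,d\sigma\big|\le2\varepsilon$. □

**Proof:** On $[t_0,t_2)$, all pairs give the same constant register value. The filter state $\eta^\theta(t_1)$ is continuous in $\theta$, by the assumptions on $\varphi$ and Gronwall's inequality. The Borsuk–Ulam theorem provides $\theta$ with $\eta^\theta(t_1)=\eta^{-\theta}(t_1)$.

Form the signal pair that equals $(u^\theta,y^\theta)$ before $t_1$ and $(u^{-\theta},y^{-\theta})$ from $t_1$ on. By uniqueness of solutions, the filter follows $\eta^\theta$ and then $\eta^{-\theta}$. It therefore does not reach $\mathcal D$ in $[t_0,t_2)$.

Before $t_2$, this pair gives the estimator the same input and the same messages as $(u^\theta,y^\theta)$. The common estimate is within $\varepsilon$ of both targets, which consequently differ by at most $2\varepsilon$. Their differences are the two expressions in the statement. ■

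### D. Proof of Theorem 1

*Upper bounds.* Let $\varepsilon\le1$. For (i), take $G=0$, $\rho=\varepsilon$, $c_0=1/(5c_1)$ and
$$
T=c_0\min\{\varepsilon^{1/\kappa},(\varepsilon/\delta)^{1/r}\}.
$$
For (ii), take $G^\top G=I$, $\rho=\varepsilon/(c_1T)$ and
$$
T=\frac1{5c_1^2}\min\{\varepsilon^{1/(\kappa+1)},(\varepsilon/\delta)^{1/(r+1)},\varepsilon/\mu\}.
$$
In both cases (10) holds, so Theorem 2 gives the required accuracy with rate $1/T$. The upper bound in (iii) follows from (i).

*Concatenation of experiments.* We need experiments that can be repeated without violating the state bound, even when $A$ is unstable. For $T\le1$, let $\sum_{i=0}^{n_x}\gamma_i\lambda^{n_x-i}$ be the characteristic polynomial of $e^{2TA}$. Its coefficients are uniformly bounded and $\gamma_0=1$.

Given $(u,w)$ on $[0,2T)$, apply its translate, multiplied by $\gamma_i$, on $[2iT,2(i+1)T)$ for $i=0,\dots,n_x$. By the Cayley–Hamilton theorem, a state that starts at zero returns to zero at time $W:=2(n_x+1)T$. Hence there is $\beta>0$, independent of $T$ and $\delta$, with the following property. Any signals on $[0,2T)$ with $|u|\le\beta$, $|w|\le\beta\delta$ and $|v|\le\mu$ extend to an admissible trajectory segment of length $W$ from $x=0$ to $x=0$. We call such signals a *probe*.

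Divide time into windows of length $W$, and apply zero signals in the first. Suppose that, after any sequence of segments, some probe causes a transmission. Choosing such probes successively gives an admissible trajectory with a transmission in every window. The rate is then at least $1/W$.

*The first terms in (i) and (ii).* Use the probes $u=\beta u_\theta$, $\theta\in\mathbb S^m$, of Lemma 1, with $w=v=0$. If none causes a transmission, Lemma 2 applies with $\tilde y$ a translate of $2\beta y_\theta$. By (13) and (14), we get $cT^\kappa\le\varepsilon$ for output accuracy and $cT^{\kappa+1}\le\varepsilon$ for state accuracy. These inequalities fail when $T$ is a sufficiently large constant times $\varepsilon^{1/\kappa}$ or $\varepsilon^{1/(\kappa+1)}$, respectively. Such a $T$ is at most one for small $\varepsilon$. This proves the first terms of the lower bounds.

*The remaining terms.* Compare the zero probe with the probe $u=v=0$, $w=\beta\delta w_0$, where $|w_0|=1$ and $CA^{r-1}Ew_0\neq0$. After time $T$, the corresponding values of $y$ and of $z$ differ by
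$$
\beta\delta\Big(\frac{T^r}{r!}CA^{r-1}Ew_0+O(T^{r+1})\Big),\qquad
\beta\delta\Big(\frac{T^{r+1}}{(r+1)!}LCA^{r-1}Ew_0+O(T^{r+2})\Big).
$$
Similarly, a constant noise $\mu v_0$ with $|v_0|=1$ changes $z$ by $\mu(TLv_0+O(T^2))$. For $T$ below a constant $T_1\le1$, these three differences have norms at least $c\delta T^r$, $c\delta T^{r+1}$ and $c\mu T$.

If both probes are silent, the estimator cannot distinguish them, so the relevant difference is at most $2\varepsilon$. Choose $T$ to make its lower bound equal to $3\varepsilon$. If $T\le T_1$, we obtain the corresponding term of the theorem. Otherwise that term is $O(1)$ and is dominated by the first. Since the maximum of three terms is at least a third of their sum, (i) and (ii) follow.

*The lower bound in (iii).* Let $T=K\varepsilon^{1/\kappa}$, with $K$ a large constant. In each window, apply a probe $\beta u_\theta$, $\theta\in\{-1,0,1\}$, that causes a transmission. If there is none, apply the zero probe and call the window *blind*.

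As $m=0$, triggering depends only on $(\alpha,t,u(t),y(t))$. In a blind window starting at $t_0$, we may therefore replace $y=0$ by $\pm\beta y_1(t-t_0)$ on $[t_0+T,t_0+T+s)$, for any $s<T$, without changing any message. By (14), a suitable $s$ changes $z(\bar t)$ by a vector of norm at least $cT^{\kappa+1}$ whenever the window lies in $[\bar t-1,\bar t]$.

Suppose that this interval contains $n_b$ blind windows. Choose the signs so that the changes add up in the coordinate where the sum of their absolute values is largest. The total change has norm at least $cn_bT^{\kappa+1}/n_x$, and accuracy bounds it by $2\varepsilon$. Thus $n_b=O(K^{-\kappa}/T)$, which is at most $1/(4W)$ for large $K$. For small $\varepsilon$, every unit interval after the first window then contains at least $1/(2W)$ transmissions.

*The case $m\ge n^*$.* Let $\dot\eta=\hat A\eta+\hat Bu$, $\eta(0)=0$, where $(\hat A,\hat B,\hat C)$ matches all Markov parameters. On admissible trajectories, $y-\hat C\eta=Ce^{At}x(0)$. For small $h>0$, such a function is determined by its values at $0,h,\dots,(n_x-1)h$.

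The sensor transmits at these times and then stores a least-squares fit $x_0$ of $x(0)$, with $x_0=0$ until then. Throughout, it applies send-on-delta with threshold $\varepsilon$ to $y-\hat C\eta-Ce^{At}x_0$. The estimator can compute $\eta$ and $x_0$, so the scheme is $\varepsilon$-output accurate. On admissible trajectories the monitored signal is eventually zero, and transmissions stop. Scaling the threshold gives state accuracy. ■

**Remark 2.** Reading $u$ is essential. If the sensor does not depend on $u$ and $n^*\ge1$, the first terms of the lower bounds in (i) and (ii) hold with $\kappa(0)$ in place of $\kappa(m)$, for every $m$. Indeed, take $u_1$ from Lemma 1 with $m=0$. If the probes $0$ and $\beta u_1$ are both silent, so is the pair $(0,\beta y_1)$, which the estimator cannot distinguish from $(0,0)$. □

## VI. Nonlinear plants

We now consider the undisturbed plant
$$
\dot x=f(x)+\sum_ig_i(x)u_i,\qquad y=h(x), \tag{16}
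$$
where $f$, $g_i$ and $h$ are smooth. Let $h_j:=L_f^jh$ be the Lie derivatives of $h$, and let $\mathcal U_i(x):=\bigcap_{j<i}\ker dh_j(x)$. Let $\mathcal R_j(x)$ be the span at $x$ of the iterated Lie brackets of $f,g_1,g_2,\dots$ that have length at most $j$ and contain some $g_i$.

**Assumption 2.** A nonempty compact set $\mathcal X$ is forward invariant for all inputs with $|u|\le1$. On an open neighborhood of $\mathcal X$:

(i) each $\mathcal R_j\cap\mathcal U_i$ has constant dimension;

(ii) for each $i$ and $j$ there is $c$ such that $|L_{g_i}h_j(x)-L_{g_i}h_j(x')|\le c\sum_{k\le j}|h_k(x)-h_k(x')|$. □

Item (ii) is the triangular Lipschitz condition of high-gain observer design [16]. Admissible trajectories are now those with $x(0)\in\mathcal X$ and $|u|\le1$.

By item (i), there are local frames $X_1,\dots,X_n$ satisfying (2), with weights that do not depend on the point. Define $\kappa(m)$ as the $(m+1)$-th smallest of the numbers $a_l+b_l$, counted with multiplicity, and as $\infty$ if $m\ge n$.

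**Theorem 3.** Under Assumption 2, if $\kappa(m)<\infty$, then $R_y(m,\varepsilon)\asymp\varepsilon^{-1/\kappa(m)}$ for all sufficiently small $\varepsilon>0$. □

The proof needs coordinates that respect both families of weights. Cover $\mathcal X$ by finitely many open sets, each relatively compact in the domain of a frame. Order each frame so that $b_1\le\dots\le b_n$. For $\bar x$ in one of these sets, define
$$
\Psi(s,\zeta):=e^{\zeta_nX_n}\circ\dots\circ e^{\zeta_1X_1}\circ e^{sf}(\bar x),
$$
where exponentials denote flows. These are coordinates of the second kind [14], with an ordering dictated by observability. Write $\zeta^{(j)}:=(\zeta_l)_{b_l\le j}$ and $S_a:=\operatorname{diag}(T^{a_l})$.

**Lemma 3.** Under Assumption 2, the following hold on a box around the origin that does not depend on $\bar x$.

(i) There is a map $Z^T(\tau,\xi,u)$, affine in $u$ and jointly smooth in $(T,\bar x,\tau,\xi)$ for $T\in[0,1]$, such that for $T>0$ the solution of (16) from $\bar x$ is
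$$
x(T\tau)=\Psi(T\tau,S_a\xi(\tau)),\qquad \frac{d\xi}{d\tau}=Z^T(\tau,\xi,u(T\tau)),\qquad\xi(0)=0. \tag{17}
$$
The solution $\zeta$ of (17) for $T=1$ satisfies $\zeta_l(s)=O(s^{a_l})$ when $|u|\le1$.

(ii) The vector fields $\partial_\tau+Z^0(\cdot,\cdot,u)$, $|u|\le1$, generate a Lie algebra of rank $n+1$ at the origin.

(iii) The map $(h_0,\dots,h_j)\circ\Psi$ depends only on $(s,\zeta^{(j)})$ and is bi-Lipschitz in $\zeta^{(j)}$, uniformly in $s$ and $\bar x$. The components $Z^1_l$ with $b_l\le j$ depend only on $(s,\zeta^{(j+1)},u)$. □

**Proof:** (i) Set $Y_0:=Tf$ and $Y_l:=T^{a_l}X_l$. Since $[\mathcal R_i,\mathcal R_j]\subseteq\mathcal R_{i+j}$ and $[f,\mathcal R_j]\subseteq\mathcal R_{j+1}$,
$$
[Y_k,Y_l]=\sum_{i\ge1}\gamma^i_{kl}Y_i,
$$
with coefficients that are smooth in $x$ and polynomial in $T$. The flow of $Y_k$ transports a vector $\sum_{l\ge0}\lambda_lY_l$ according to the linear equations $\lambda_0'=0$ and $\lambda_i'=-\sum_l\gamma^i_{kl}\lambda_l$, $i\ge1$.

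The map $\Psi^T(\tau,\xi):=\Psi(T\tau,S_a\xi)$ is a composition of the flows of $Y_0,\dots,Y_n$. Hence
$$
\partial_{\xi_l}\Psi^T=\sum_{i\ge1}M_{il}Y_i,\qquad \partial_\tau\Psi^T=Y_0+\sum_{i\ge1}N_iY_i,
$$
where $M$ and $N$ are smooth up to $T=0$. At $\xi=0$ we have $M=I$ and $N=0$, so $M$ is invertible on a uniform box.

As $g_i\in\mathcal R_1$, we can write $T\sum_ig_iu_i=\sum_lP_l(x,u)Y_l$ with $P$ independent of $T$. Then $Z^T:=M^{-1}(P(\Psi^T,u)-N)$ gives (17). For $T>0$, the derivative $\partial_\xi\Psi^T$ is injective, so the equation for $\xi$ is a rescaling of the one for $\zeta$, and $\zeta(T\tau)=S_a\xi(\tau)$. The solution $\xi$ stays in the box on a uniform interval $[0,\tau_0]$. Taking $T=s/\tau_0$ gives $\zeta_l(s)=O(s^{a_l})$.

(ii) For $T>0$, the drift and input vector fields of the $(\tau,\xi)$-system are $\Psi^T$-related to $Tf$ and $Tg_i$. Consider a bracket of $f,g_1,\dots$ of length $j$ that contains some $g_i$, with value $\sum_{a_l\le j}\lambda_lX_l$ at $\bar x$. At the origin, the corresponding bracket of the $(\tau,\xi)$-system has $\xi$-components $T^{j-a_l}\lambda_l$ and no $\tau$-component.

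At $T=0$, exactly the components with $a_l=j$ remain. The brackets of length $j$ span $\mathcal R_j$ modulo $\mathcal R_{j-1}$, so all $\xi$-directions are obtained. The drift supplies the $\tau$-direction.

(iii) The flows of the $X_l$ with $b_l>j$ preserve $h_0,\dots,h_j$, and they are applied last in $\Psi$. Thus $(h_0,\dots,h_j)\circ\Psi=\Theta_j(s,\zeta^{(j)})$ for a smooth $\Theta_j$. By (2), the derivative of $\Theta_j$ with respect to $\zeta^{(j)}$ is injective at the origin. Compactness gives the bi-Lipschitz property on a uniform box. Only finitely many values of $j$ restrict this box.

Differentiating along the dynamics gives
$$
\partial_s\Theta_j+\partial_{\zeta^{(j)}}\Theta_j\,(Z^1_l)_{b_l\le j}
=\Big(h_{k+1}+\sum_iu_iL_{g_i}h_k\Big)_{k\le j}\circ\Psi .
$$
By Assumption 2(ii), the right-hand side is determined by $u$ and $\Theta_{j+1}$. Injectivity of the derivative proves the last claim. ■

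We also use Krener's theorem in the following form [18], [19, Ch. 4]. Suppose that a family of smooth vector fields on $\mathbb R^d$ has Lie rank $d$ at a point. Then there are $d$ members of the family and arbitrarily small positive durations at which the endpoint of the composed flows, as a function of the durations, has an invertible derivative.

**Proof of Theorem 3:** Let $\kappa=\kappa(m)$.

*Lower bound.* Choose $m+1$ indices with $a_l+b_l\le\kappa$, and regard $\mathbb S^m$ as the unit sphere in these coordinates. Fix $\bar x_0\in\mathcal X$. By Lemma 3(ii) and Krener's theorem, a piecewise constant input steers the $(\tau,\xi)$-system for $T=0$ to a point $(\tau_1,\xi^*)$ inside the box, with $\tau_1\le1$ and with an invertible derivative with respect to the durations.

By the implicit function theorem, there is $\vartheta>0$ with the following property. For all $(T,\bar x)$ near $(0,\bar x_0)$, the points $(\tau_1,\xi^*+\vartheta\theta)$, $\theta\in\mathbb S^m$, are reached with durations that depend continuously on $\theta$. A finite subcover of $\mathcal X$ makes all constants uniform.

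For $T>0$, let $x^\theta$ be the resulting plant state at time $T\tau_1$. Given $\theta$, choose $l$ with $|\theta_l|\ge(m+1)^{-1/2}$. The $\zeta_l$-coordinates of $x^\theta$ and $x^{-\theta}$ differ by at least $cT^{a_l}$. By Lemma 3(iii) with $j=b_l$, there is $k\le b_l<\kappa$ such that
$$
T^k|h_k(x^\theta)-h_k(x^{-\theta})|\ge cT^{a_l+b_l}\ge cT^\kappa .
$$
Now apply $u=0$ for a further time $T$. After a time $T\tau$, the two outputs differ by
$$
\sum_{k=0}^\kappa T^k\big(h_k(x^\theta)-h_k(x^{-\theta})\big)\frac{\tau^k}{k!}+O(T^{\kappa+1}).
$$
All norms on polynomials of degree at most $\kappa$ are equivalent. For small $T$, the supremum of this difference over $\tau\in[0,1)$ is therefore at least $cT^\kappa$.

If $cT^\kappa>2\varepsilon$, Lemma 2 shows that one of these inputs causes a transmission within time $2T$. This holds from every state in $\mathcal X$ and after every history. Repeating the choice gives a rate of at least $c\varepsilon^{-1/\kappa}$.

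*A local model of order $m$.* The set $\mathcal K:=\{l:a_l+b_l<\kappa\}$ has at most $m$ elements. Let $\hat\zeta$ have components $\eta$ on $\mathcal K$ and zero elsewhere, where
$$
\dot\eta_l=Z_l^1(s,\hat\zeta,u),\quad l\in\mathcal K,\qquad \eta(0)=0. \tag{18}
$$
For small $T$, this solution stays in a smaller box on $[0,T]$, so a cut-off makes (18) globally defined without affecting it.

Let $\mathcal E(s):=\max_{b_l<\infty}T^{b_l}|\zeta_l(s)-\hat\zeta_l(s)|$. By Lemma 3(i), the indices outside $\mathcal K$ contribute $O(T^\kappa)$. For $l\in\mathcal K$, Lemma 3(iii) gives $T^{b_l}|\dot\zeta_l-\dot{\hat\zeta}_l|\le c\,\mathcal E/T$. Gronwall's inequality yields $\mathcal E=O(T^\kappa)$ on $[0,T]$.

Define $Q(x):=\operatorname{col}(T^jh_j(x))_{j=0}^{\kappa-1}$, and let $x^\flat$ be the solution of (16) from $\bar x$. Using Lemma 3(iii) again,
$$
Q(x^\flat(s))-Q(\Psi(s,\hat\zeta(s)))=O(T^\kappa),\qquad 0\le s\le T. \tag{19}
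$$

*Upper bound.* We modify (7) as follows. At the start of each period, the sensor stores a minimizer $\bar x$ of $|Q(\cdot)-q|$ over $\mathcal X$, together with a frame, both chosen by a fixed rule. It runs (18) in place of the linear filter and uses the prediction
$$
p:=Q(\Psi(s,\hat\zeta))+e^{Js/T}\big(q-Q(\bar x)\big).
$$
The jumps are those of (7), with $\rho=\varepsilon$. The estimator can compute $p$ and outputs $\bar y=\Pi p+\nu$. As in Theorem 2(i), transmissions do not accumulate and the scheme is $\varepsilon$-output accurate.

On an admissible trajectory, let $d_k:=Q(x(kT))-q$ and $D(s):=Q(x(kT+s))-Q(x^\flat(s))$. The choice of $\bar x$ gives $|D(0)|\le2|d_k|$. Both trajectories stay in $\mathcal X$, so Assumption 2(ii) gives
$$
\dot D=JD/T+O(|D|+T^{\kappa-1}).
$$
Hence $D(s)=e^{Js/T}D(0)+O(T|d_k|+T^\kappa)$. Together with (19), this implies
$$
Q(x(kT+s))-p=e^{Js/T}d_k+O(T|d_k|+T^\kappa),
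$$
$$
d_{k+1}=(I-\Lambda\Pi)e^Jd_k+O(T|d_k|+T^\kappa).
$$
By (6), there is a norm, independent of $T$, in which $(I-\Lambda\Pi)e^J$ has gain at most $1/2$. For small $T$, it follows that $\limsup_k|d_k|=O(T^\kappa)$. The residual is therefore eventually $O(T^\kappa)$. When $T$ is a small constant times $\varepsilon^{1/\kappa}$, threshold jumps eventually cease and the rate is $1/T$. ■

## VII. Case study

After its known feedthrough and offset are removed, the lithium-ion battery model of [1] has
$$
A=\operatorname{diag}(-1/\tau_b,\,0),\qquad B=(1/C_b,\,-1/Q_b)^\top,\qquad C=(-1,\ \alpha_f),
$$
with $\tau_b=7$ s, $C_b=2.33\cdot10^4$ F, $Q_b=25$ Ah and $\alpha_f=0.6$. We find
$$
H_1=-\frac1{C_b}-\frac{\alpha_f}{Q_b},\qquad H_2=\frac1{\tau_bC_b},\qquad H_1H_3-H_2^2=\frac{\alpha_f}{\tau_b^2C_bQ_b}\ne0 .
$$
Thus $\kappa(0)=1$, $\kappa(1)=3$ and $n^*=2$. In SI units, the scalar sensor has
$$
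\hat A=H_2/H_1\approx-0.124,\qquad \hat B=H_1\approx-4.96\cdot10^{-5},\qquad \hat C=1,\qquad \Lambda=(1,\tfrac32,1)^\top .
$$
Table I lists the resulting rates. They are asymptotic orders given by Theorem 1, not simulated counts.

**Table I.** Order of the optimal rate for the battery as $\varepsilon\to0$, with $\delta=\mu=0$.

| Sensor order | Output accuracy | State accuracy |
|---|---|---|
| $m=0$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| $m=1$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-1/4}$ |
| $m=2$ | $0$ | $0$ |

A full model is inexpensive for two states, but the same scalar architecture serves larger circuits. With any number of $RC$ branches with distinct time constants, the numbers $-H_k$ are the moments of a positive measure with $n_x$ atoms. The Hankel matrices of size at most $n_x$ are then nonsingular, so $\kappa(m)=2m+1$ for all $m<n_x$. One filter, one timer and four registers attain the order $\varepsilon^{-1/4}$, with a constant that depends on the circuit.

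Nonlinear ladders have the same exponents for output accuracy. Let $y=x_1$, and let $u$ enter additively in $\dot x_1$ only. Suppose that $f_i$ depends only on $x_{i-1},x_i,x_{i+1}$, that $\partial f_i/\partial x_{i\pm1}>0$, and that a compact forward invariant set exists.

Then $\mathcal R_j$ is spanned by the first $j$ coordinate directions, and $\mathcal U_i$ by the last $n_x-i$. The map $(x_1,\dots,x_{j+1})\mapsto(h_0,\dots,h_j)$ is triangular with positive diagonal derivatives, hence bi-Lipschitz on bounded boxes. Assumption 2 therefore holds with $a_l=l$ and $b_l=l-1$. Theorem 3 gives $R_y(m,\varepsilon)\asymp\varepsilon^{-1/(2m+1)}$ for $m<n_x$.

## VIII. Conclusions

We have determined, up to constants and for small $\varepsilon$, the worst-case transmission rate that a deterministic sensor of given order needs to reconstruct the output of a linear plant. We have done the same for reproducing a Luenberger observer when $m\ge n_y$. The exponents are set by partial realization, and zero rate at every accuracy requires as many filter states as the McMillan degree. Under Assumption 2, the output reconstruction law extends to nonlinear plants.

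One linear case is not settled. For state accuracy with $0<m<\min\{n_y,n^*\}$ and no disturbances, our results only place the rate between the orders $\varepsilon^{-1/(\kappa+1)}$ and $\varepsilon^{-1/\kappa}$. The lower bounds also do not cover randomized sensors, or sensors that update their memory discontinuously without transmitting. These cases, and the multi-node setting of [2], are left open.

## References

[1] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, and W. P. M. H. Heemels, "Event-triggered observer design for linear systems," *IEEE Conference on Decision and Control*, 2021. arXiv:2109.10576.

[2] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, and W. P. M. H. Heemels, "Decentralized event-triggered estimation of nonlinear systems," *Automatica*, vol. 160, 2024. arXiv:2210.03368.

[3] K. J. A. Scheres, M. S. T. Chong, R. Postoyan, and W. P. M. H. Heemels, "Event-triggered state estimation with multiple noisy sensor nodes," *IEEE Conference on Decision and Control*, 2021. arXiv:2108.04591.

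[4] S. Trimpe, "Event-based state estimation: An emulation-based approach," arXiv:1703.08342, 2017.

[5] J. Lunze and D. Lehmann, "A state-feedback approach to event-based control," *Automatica*, vol. 46, 2010.

[6] M. Miśkowicz, "Send-on-delta concept: An event-based data reporting strategy," *Sensors*, vol. 6, 2006.

[7] Y. S. Suh, "Send-on-delta sensor data transmission with a linear predictor," *Sensors*, vol. 7, 2007.

[8] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Transactions on Automatic Control*, vol. 65, 2020. arXiv:1609.09594.

[9] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

[10] A. J. Tether, "Construction of minimal linear state-variable models from finite input-output data," *IEEE Transactions on Automatic Control*, vol. 15, 1970.

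[11] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, 1989.

[12] A. Nerode, "Linear automaton transformations," *Proceedings of the American Mathematical Society*, vol. 9, 1958.

[13] T. I. Seidman, "How violent are fast controls?" *Mathematics of Control, Signals and Systems*, vol. 1, 1988.

[14] H. Hermes, "Nilpotent and high-order approximations of vector field systems," *SIAM Review*, vol. 33, 1991.

[15] V. H. Nguyen and Y. S. Suh, "Networked estimation with an area-triggered transmission method," *Sensors*, vol. 8, 2008.

[16] J.-P. Gauthier, H. Hammouri, and S. Othman, "A simple observer for nonlinear systems: Applications to bioreactors," *IEEE Transactions on Automatic Control*, vol. 37, 1992.

[17] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[18] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM Journal on Control*, vol. 12, 1974.

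[19] E. D. Sontag, *Mathematical Control Theory*, 2nd ed. Springer, 1998.
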